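# The optimal accuracy of computable merit functions for strongly convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Merit functions are used to estimate the distance from a point to the Pareto set. For smooth strongly convex objectives with condition number $\kappa$, the standard merit function determines this distance up to a factor $\sqrt\kappa$. We ask which factors an efficient procedure can reach, and show that the threshold is the Kantorovich constant $\rho(\kappa)=(\kappa+1)/(2\sqrt\kappa)$. We first introduce a merit function with factor $\rho(\kappa)$, and a cutting-plane method that attains any larger factor in polynomial time. We then prove that any smaller factor requires exponentially many gradient evaluations and is NP-hard, even if the objectives differ only by linear terms. With a convex constraint, no finite factor is tractable. Finally, we show that unconstrained quadratic problems escape the threshold: for each fixed $\kappa$, they admit a polynomial-time approximation scheme.

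## 1 Introduction

In multiobjective optimization, several criteria are minimized over a common set of decisions. We study the problem

$$\begin{aligned}\min\quad&F(x)\\ \text{s.t.}\quad&x\in S,\end{aligned}\tag{1}$$

where $F=(F_1,\dots,F_m)^\top$, $m\ge2$, and $S\subseteq\mathbf R^n$ is nonempty, closed and convex. Except in Sect. 4.3, we take $S=\mathbf R^n$. Each $F_i$ belongs to the class $\mathcal F_\kappa$ of $1$-strongly convex functions with $\kappa$-Lipschitz gradient, where $\kappa>1$. If $F_i$ has modulus $\mu_i$ and Lipschitz constant $L_i$, dividing it by $\mu_i$ gives this form with $\kappa=\max_iL_i/\mu_i$, without changing the Pareto set $X^*$.

A merit function should indicate how far a point is from $X^*$. Let $D(x):=\operatorname{dist}(x,X^*)$. We call a number a *$\gamma$-estimate* of $D(x)$ if it lies in $[D(x),\gamma D(x)]$. Any merit function $\phi$ with a two-sided error bound $c_1D^p\le\phi\le c_2D^p$ provides a $(c_2/c_1)^{1/p}$-estimate.

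Error bounds for merit functions are studied in [10, 12] for linear problems and in [5] for strongly convex ones. Tanabe [19] considered

$$w(x):=\sup_{y\in S}\min_{i\in\{1,\dots,m\}}\{F_i(x)-F_i(y)\}$$

and proved that $w\ge D^2/2$; see also [20]. It follows easily that $\sqrt{2w}$ is a $\sqrt\kappa$-estimate in the unconstrained case. These works analyze particular functions. Here we ask how accurate *any* efficiently computable merit function can be.

Computing $D(x)$ is a case of optimization over the Pareto set, which is generally non-convex. Optimization over the efficient set of a linear problem is NP-hard [7]. For smooth strongly convex objectives, Roy, So and Ma [18] compute approximately stationary points of a preference function on $X^*$, with no global guarantee. To our knowledge, neither a factor below $\sqrt\kappa$ nor a lower bound on the attainable factor has been established.

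We show that the answer is governed by

$$\rho=\rho(\kappa):=\frac{\kappa+1}{2\sqrt\kappa}.$$

The following table summarizes the results.

| Problem class | Tractable factors | Intractable factors |
|---|---|---|
| $F_i\in\mathcal F_\kappa$ | every $\gamma>\rho(\kappa)$ | every $\gamma<\rho(\kappa)$ |
| $\nabla^2F_i=I$, convex constraint | none | every $\gamma$ |
| quadratic, $\kappa$ fixed | every fixed $\gamma>1$ | $1+m^{-7}$ |
| quadratic, $\kappa$ part of the input | $(1+\varepsilon)\rho(\kappa)$ | $\kappa^{1/2-\varepsilon}$ |

Here "intractable" means NP-hard. In the first two rows we also prove unconditional exponential lower bounds on the number of oracle calls. Thus $w$ is always within a factor two of the best possible accuracy, but it is never optimal. For example, at $\kappa=2$ its guaranteed relative error is about $41\%$, while the threshold is about $6\%$.

The constant $\rho(\kappa)$ is familiar from the Kantorovich inequality. It also appears in a theorem of Zamani, Glineur and Hendrickx [21, Theorem 5.1]: if several functions in $\mathcal F_\kappa$ have their minimizers in a unit ball, then their sum has its minimizer in the concentric ball of radius $\rho(\kappa)$. That theorem bounds the distance to the farthest Pareto point. Our Lemma 3.1 is a one-function form of it, which we use to search for the nearest one.

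The remaining sections are arranged as follows. Sect. 2 fixes the notation and the models of computation. The upper bounds are proved in Sect. 3 and the lower bounds in Sect. 4. Quadratic objectives are treated in Sect. 5, and Sect. 6 contains final remarks.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_C$ for the projection onto a closed convex set $C$, and $\Delta$ for the unit simplex in $\mathbf R^m$. For $\lambda\in\Delta$, the function $F_\lambda:=\sum_i\lambda_iF_i$ belongs to $\mathcal F_\kappa$. Let $y(\lambda)$ be its minimizer over $S$. By strict convexity, Pareto and weakly Pareto optimal points coincide, and weighted-sum scalarization gives

$$X^*=\{y(\lambda)\mid\lambda\in\Delta\}.\tag{2}$$

When the point $x$ is fixed, we write $D=D(x)$ and choose $\lambda^*\in\Delta$ with $\|y(\lambda^*)-x\|=D$.

Let $g(y)$ be the element of least norm in $\operatorname{conv}\{\nabla F_1(y),\dots,\nabla F_m(y)\}$, and let $s(y):=\|g(y)\|$. Then $-g(y)$ is the steepest descent direction of [6]. In our setting, the regularized merit function $u_\ell$ of [19] equals $s^2/(2\ell)$.

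We will use the descent lemma, $f(y+d)\le f(y)+\nabla f(y)^\top d+\frac\kappa2\|d\|^2$ for $f\in\mathcal F_\kappa$, and the following standard fact.

**Lemma 2.1.** *Let $f\in\mathcal F_\kappa$ have minimizer $a$. Then, for all $y$,*

$$\Big\|\nabla f(y)-\frac{\kappa+1}2(y-a)\Big\|\le\frac{\kappa-1}2\|y-a\|.$$

*In particular, $\|y-a\|\le\|\nabla f(y)\|\le\kappa\|y-a\|$.*

*Proof.* After squaring, the first inequality is [15, Theorem 2.1.12]. The others follow from the triangle inequality. □

The next proposition records the accuracy of the existing merit functions.

**Proposition 2.1.** *For all $x$, we have*

$$D\le\sqrt{2w(x)}\le\sqrt\kappa\,D,\qquad D\le s(x)\le\kappa D.\tag{3}$$

*None of these constants can be improved.*

*Proof.* The first inequality is [19, Theorem 3.5]. The second follows from $w(x)\le F_{\lambda^*}(x)-\min F_{\lambda^*}\le\kappa D^2/2$. For the last two, apply Lemma 2.1 to $F_\lambda$ and minimize over $\lambda$. If every objective equals $(x_1^2+\kappa x_2^2)/2$, each inequality is an equality on one of the coordinate axes. □

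By (3), every point $y$ gives an upper bound on $D$:

$$E(y):=\|y-x\|+s(y)\ \ge\ \|y-x\|+D(y)\ \ge\ D.\tag{4}$$

We use two models of computation, and $\kappa$ is known in both. In the *oracle model*, one call returns the values and gradients of all objectives at one point.

In the *Turing model*, the data are rational and the objectives are *QP-representable*. This means that

$$F_i(y)=\min_{\xi\in\Xi_i}Q_i(y,\xi),$$

where the convex quadratic $Q_i$ and the polyhedron $\Xi_i$ are given explicitly. Membership in $\mathcal F_\kappa$ is promised. We have $\nabla F_i(y)=\nabla_yQ_i(y,\xi)$ for any minimizing $\xi$. Hence $\nabla F_i(y)$, $g(y)$ and $y(\lambda)$ are obtained from convex quadratic programs, which can be solved exactly in polynomial time [11].

## 3 Attaining the factor $\rho(\kappa)$

Let $\theta:=(\kappa-1)/(\kappa+1)$, so that $\theta^2+\rho^{-2}=1$. For the given point $x$, define $c(y)\in\mathbf R^m$ by

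$$c_i(y):=\nabla F_i(y)^\top(y-x).$$

### 3.1 A merit function based on descent segments

By convexity, $c(y)\le0$ holds exactly when every objective is non-increasing along the segment from $x$ to $y$. We take the length of the longest such segment as a merit function:

$$r(x):=\sup\{\|y-x\|\mid c(y)\le0\}.$$

Its analysis rests on the following inequality.

**Lemma 3.1.** *Let $f\in\mathcal F_\kappa$ have minimizer $a$. Then, for all $x$ and $y$,*

$$\nabla f(y)^\top(y-x)\ge\frac\kappa{\kappa+1}\left(\|y-x\|^2-\rho^2\|a-x\|^2\right).$$

*Proof.* Let $R:=\|y-x\|$ and $R':=\|y-a\|$. Lemma 2.1 gives

$$\begin{aligned}\nabla f(y)^\top(y-x)&\ge\frac{\kappa+1}4\left(2(y-a)^\top(y-x)-2\theta RR'\right)\\&=\frac{\kappa+1}4\left((1-\theta^2)R^2+(R'-\theta R)^2-\|a-x\|^2\right).\end{aligned}$$

Drop the term $(R'-\theta R)^2$, and use $1-\theta^2=\rho^{-2}$ and $(\kappa+1)/(4\rho^2)=\kappa/(\kappa+1)$. □

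**Theorem 3.1.** *For every $x$, there is a Pareto optimal point $y$ with $c(y)\le0$. Moreover,*

$$D(x)\le r(x)\le\rho(\kappa)D(x).$$

*Proof.* If $c(y)\le0$, then $\nabla F_{\lambda^*}(y)^\top(y-x)\le0$. Lemma 3.1 with $f=F_{\lambda^*}$ then gives $\|y-x\|\le\rho D$. This proves the upper bound.

The map $\lambda\mapsto y(\lambda)$ is continuous, because $\|y(\nu)-y(\lambda)\|\le\|\nabla F_\nu(y(\lambda))\|\to0$ as $\nu\to\lambda$. By Brouwer's theorem, the map $\lambda\mapsto\Pi_\Delta(\lambda+c(y(\lambda)))$ has a fixed point $\lambda$. At this point,

$$c(y(\lambda))^\top(\nu-\lambda)\le0\quad\text{for all }\nu\in\Delta.$$

Since $\nabla F_\lambda(y(\lambda))=0$, we have $c(y(\lambda))^\top\lambda=0$. Taking the vertices of $\Delta$ for $\nu$ gives $c(y(\lambda))\le0$. Therefore $r(x)\ge\|y(\lambda)-x\|\ge D$. □

### 3.2 A cutting-plane method

The definition of $r$ is a non-convex problem, and the proof above uses a fixed point. Neither has to be computed. If a Pareto point $y(\lambda)$ is farther than $\rho D$ from $x$, then Lemma 3.1 shows that the vector $c(y(\lambda))$ separates $\lambda$ from $\lambda^*$. We can therefore apply classical cutting-plane methods [8, 14] to the weights. Similar cuts are used for variational inequalities under the Minty condition [1].

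Let $\varepsilon\in(0,1]$ and suppose that $s:=s(x)>0$. Define

$$\Lambda:=\{\lambda\in\Delta\mid\|\nabla F_\lambda(x)\|\le2\kappa s\},\qquad\delta:=\frac\varepsilon{16\kappa^2},\qquad\eta:=\frac{\varepsilon s}{8\kappa}.$$

By (3), $\eta\le\varepsilon D/8$. The convex set $\Lambda$ contains $\lambda^*$, since $\|\nabla F_{\lambda^*}(x)\|\le\kappa D\le\kappa s$. Hence it contains

$$\Lambda^*:=(1-\delta)\lambda^*+\delta\Lambda.$$

Let $G:=\max_i\|\nabla F_i(x)\|$ and choose $\bar\lambda\in\Delta$ with $g(x)=\nabla F_{\bar\lambda}(x)$. The triangle inequality gives

$$(1-s/G)\bar\lambda+(s/G)\Delta\subseteq\Lambda.\tag{5}$$

In particular, $\Lambda$ has positive $(m-1)$-dimensional volume.

**Lemma 3.2.** *Let $\lambda\in\Delta$ and $y$ satisfy $\|\nabla F_\lambda(y)\|\le\eta$ and $\|y-x\|>(1+\varepsilon)\rho D$. Then*

$$c(y)^\top(\nu-\lambda)>0\quad\text{for all }\nu\in\Lambda^*.$$

*Proof.* Let $R:=\|y-x\|$, so that $R>D\ge s/\kappa$. Lemma 3.1 yields

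$$c(y)^\top\lambda^*\ge\frac12\left(1-\frac1{(1+\varepsilon)^2}\right)R^2\ge\frac38\varepsilon R^2.$$

For $\nu'\in\Lambda$, the monotonicity of $\nabla F_{\nu'}$ gives

$$c(y)^\top\nu'\ge\nabla F_{\nu'}(x)^\top(y-x)\ge-2\kappa sR\ge-2\kappa^2R^2.$$

Finally, $c(y)^\top\lambda\le\eta R\le\varepsilon R^2/8$. For $\nu=(1-\delta)\lambda^*+\delta\nu'$, these three bounds give

$$c(y)^\top(\nu-\lambda)\ge\left(\frac{15}{16}\cdot\frac38-\frac18-\frac18\right)\varepsilon R^2>0.\qquad\square$$

**Algorithm 3.1** (Cutting-plane method on the weights)**.**

*Step 1: If $s(x)=0$, return $0$. Otherwise, set $C_0:=\Lambda$, $T:=\lceil3m\ln(1/\delta)\rceil$ and $k:=0$.*

*Step 2: Let $\lambda^k$ be the center of gravity of $C_k$. Run Nesterov's accelerated gradient method from $x$ to find $y^k$ with $\|\nabla F_{\lambda^k}(y^k)\|\le\eta$.*

*Step 3: If $k=T$, or if all components of $c(y^k)$ are equal, return $\min_{j\le k}E(y^j)$.*

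*Step 4: Set $C_{k+1}:=\{\nu\in C_k\mid c(y^k)^\top(\nu-\lambda^k)\ge0\}$, increase $k$ by one, and return to Step 2.*

**Theorem 3.2.** *Algorithm 3.1 returns a $(1+2\varepsilon)\rho(\kappa)$-estimate of $D(x)$ after*

$$O\!\left(m\sqrt\kappa\,\log^2(2\kappa/\varepsilon)\right)$$

*oracle calls, where the implied constant is absolute.*

*Proof.* The case $s=0$ follows from (3). Otherwise, suppose that every generated point satisfies $\|y^k-x\|>(1+\varepsilon)\rho D$. By Lemma 3.2, no $c(y^k)$ has all components equal, and $\Lambda^*\subseteq C_T$.

By Grünbaum's theorem [9], a cut through the center of gravity keeps at most the fraction $1-1/e$ of the volume. Since $(1-1/e)^3<1/e$, we get

$$\delta^{m-1}\operatorname{vol}\Lambda=\operatorname{vol}\Lambda^*\le(1-1/e)^T\operatorname{vol}\Lambda<\delta^m\operatorname{vol}\Lambda,$$

which is impossible. Hence some $y^k$ satisfies

$$E(y^k)\le(1+\varepsilon)\rho D+\eta\le(1+2\varepsilon)\rho D.$$

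The output is at least $D$ by (4).

In Step 2, the initial distance to the minimizer is at most $\|\nabla F_{\lambda^k}(x)\|\le2\kappa s$. The accelerated method [15, Sect. 2.2] therefore reaches gradient norm $\varepsilon s/(8\kappa)$ in $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ calls. Multiplying by $T+1$ gives the stated bound. □

Centers of gravity are expensive to compute. Replacing them by centers of ellipsoids gives a polynomial-time method.

**Theorem 3.3.** *For QP-representable objectives in $\mathcal F_\kappa$, one can compute a Pareto optimal point $y$ with*

$$\|y-x\|\le(1+\varepsilon)\rho(\kappa)D(x)$$

*in time polynomial in the encoding length of $F$, $x$, $\kappa$ and $\varepsilon$.*

*Proof.* If $s=0$, return $x$. Otherwise, use the first $m-1$ coordinates on the affine hull of $\Delta$. Then $\Delta$ lies in the unit ball, and (5) gives

$$\operatorname{vol}\Lambda^*\ge v_0:=\frac{(\delta s/G)^{m-1}}{(m-1)!}.$$

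The numbers $s^2$ and $G^2$ are rational and computable in polynomial time. Thus $\log(1/v_0)$ is polynomially bounded.

We run the central-cut ellipsoid method [8, Theorem 3.2.1]. Given a cut at each center, it produces in polynomial time an ellipsoid of volume less than $v_0$ containing every point of the unit ball that satisfies all the cuts.

At a center $\lambda\notin\Lambda$, we cut with the gradient of a violated constraint of $\Lambda$. At a center $\lambda\in\Lambda$, we compute and record $y=y(\lambda)$. We then stop if all components of $c(y)$ are equal, and otherwise cut as in Step 4.

If no recorded point were within $(1+\varepsilon)\rho D$ of $x$, then by Lemma 3.2 the method would not stop early, and every cut would keep $\Lambda^*$. This contradicts the volume bound. Hence the recorded point nearest to $x$ has the required property. □

## 4 Lower bounds

In this section, we show that $\rho(\kappa)$ cannot be improved. In our examples, the Pareto set lies in a hyperplane at distance $\rho$ from $x$, except possibly for a part that rises toward $x$ in a direction that is hard to find.

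### 4.1 A family of hard problems

Let $q:=\sqrt\kappa$ and $\varepsilon\in(0,1/2]$. Write $y=(t,z)\in\mathbf R\times\mathbf R^d$, and let $B$ be the unit ball of $\mathbf R^d$. For nonempty compact convex sets $P,V\subseteq B$ with $0\in P$, define the closed convex set

$$K:=\{(t,z)\mid z\in P,\ t\ge0,\ t\ge q(v^\top z-\varepsilon)\text{ for all }v\in V\}.\tag{6}$$

Let $b_i:=\kappa(2d\,\mathbf e_i-\mathbf 1)$ for $i\le d$ and $b_{d+1}:=-\kappa\mathbf 1$, where $\mathbf e_i$ are the coordinate vectors and $\mathbf 1$ is the all-ones vector. The convex hull of these points contains $[-\kappa,\kappa]^d$, and hence $\kappa B$. We consider the objectives

$$F_i(y):=\frac12\|y\|^2+\frac{\kappa-1}2\operatorname{dist}(y,K)^2-b_i^\top z,\qquad i=1,\dots,d+1.\tag{7}$$

The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex, and its gradient $y-\Pi_K(y)$ is $1$-Lipschitz. Thus $F_i\in\mathcal F_\kappa$. By (2), a point $y$ is Pareto optimal if and only if

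$$y+(\kappa-1)(y-\Pi_K(y))\in\{0\}\times\operatorname{conv}\{b_1,\dots,b_{d+1}\}.\tag{8}$$

We call the pair $(P,V)$ *flat* if $v^\top z\le\varepsilon$ for all $v\in V$ and $z\in P$. We call it *aligned* if $P\cap V$ contains a unit vector.

**Lemma 4.1.** *Let $F$ be given by (7) and let $x:=(\rho,0)$.*

1. *If $(P,V)$ is flat, then $D(x)\ge\rho$.*
2. *If $(P,V)$ is aligned, then $D(x)\le1+\varepsilon$.*

*Proof.* 1. In this case $K=[0,\infty)\times P$. The first component of the left-hand side of (8) is $t+(\kappa-1)\min\{t,0\}$, which vanishes only at $t=0$. Hence $X^*\subseteq\{t=0\}$.

2. Let $v\in P\cap V$ be a unit vector, and set

$$\alpha:=\theta/2,\qquad p:=(q\alpha,(\alpha+\varepsilon)v),\qquad h:=(-1,qv).$$

We have $(\alpha+\varepsilon)v\in P$ because $\alpha+\varepsilon\le1$. Since $V\subseteq B$, it follows that $p\in K$. Also, $h^\top y\le q\varepsilon=h^\top p$ for all $y\in K$. Therefore

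$$\Pi_K(p+\tau h)=p\quad\text{for all }\tau\ge0.\tag{9}$$

A direct computation gives

$$p+q\alpha h=\Big(0,\Big(\frac{\kappa-1}2+\varepsilon\Big)v\Big)\in\{0\}\times\kappa B.\tag{10}$$

Let $a:=p+(\alpha/q)h$. By (9),

$$a+(\kappa-1)(a-\Pi_K(a))=p+q\alpha h,$$

so (8) and (10) show that $a\in X^*$. Since $q-1/q=2\theta\rho$, we have $a=(\theta^2\rho,(\theta+\varepsilon)v)$. Thus $x-a=(\rho^{-1},-(\theta+\varepsilon)v)$, and

$$D(x)\le\sqrt{\rho^{-2}+\theta^2}+\varepsilon=1+\varepsilon.\qquad\square$$

### 4.2 Unconstrained problems

#### (a) The oracle model

We hide the vector $v$ by concentration of measure, a standard device in oracle lower bounds. If $v$ is uniform on the unit sphere of $\mathbf R^d$ and $\zeta\in B$, then [3, Lemma 2.2] gives

$$\Pr[v^\top\zeta\ge\varepsilon]\le e^{-d\varepsilon^2/2}.\tag{11}$$

**Theorem 4.1.** *Let $\kappa>1$, $\varepsilon\in(0,1/2]$, $1\le\gamma<\rho(\kappa)/(1+\varepsilon)$, and $d:=\min\{m,n\}-1\ge1$. Suppose that a randomized algorithm makes at most $N$ oracle calls and, on every problem with $m$ objectives in $\mathcal F_\kappa$ on $\mathbf R^n$, returns a $\gamma$-estimate with probability at least $2/3$. Then*

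$$N\ge\tfrac13e^{d\varepsilon^2/2}.$$

*This holds even if the objectives differ only by known linear functions.*

*Proof.* We may assume $m=n=d+1$. Indeed, objectives can be repeated, and extra variables can be included by adding half their squared norm to every objective.

Take $P=B$. Let $K_0,F^0$ be given by (6) and (7) with $V=\{0\}$. For a unit vector $v$, let $K_v,F^v$ correspond to $V=\{v\}$. By Lemma 4.1, a $\gamma$-estimate at $x=(\rho,0)$ is at least $\rho$ for $F^0$ and less than $\rho$ for $F^v$.

We have $K_v\subseteq K_0$ and $\Pi_{K_0}(t,z)=(\max\{t,0\},\Pi_B(z))$. If $v^\top\Pi_B(z)<\varepsilon$, this projection belongs to $K_v$, so it equals $\Pi_{K_v}(t,z)$. The two oracles then give the same answer at $(t,z)$.

Choose $v$ uniformly, and fix the random choices of the algorithm. Its queries on $F^0$ do not depend on $v$. By (11), the runs on $F^0$ and $F^v$ differ with probability at most $Ne^{-d\varepsilon^2/2}$. On the other hand, the output is at least $\rho$ with probability at least $2/3$ on $F^0$, and with probability at most $1/3$ on $F^v$. Averaging over the random choices gives $Ne^{-d\varepsilon^2/2}\ge1/3$. □

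The exponential dependence on $\min\{m,n\}$ is of the right order.

**Proposition 4.1.** *For fixed $\kappa$ and $1<\gamma<\rho(\kappa)$, the oracle complexity of computing a $\gamma$-estimate is $2^{\Theta(\min\{m,n\})}$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, let $\varepsilon:=\min\{1,\gamma-1\}$ and $a:=y(\lambda^*)$. We assume $s>0$ and use the notation of Sect. 3.2.

First, the ball of radius $s$ about $x$ contains $a$. It has an $\varepsilon s/(2\kappa^2)$-net of size at most $(1+4\kappa^2/\varepsilon)^n$. By (3), the net point $y$ nearest to $a$ satisfies

$$E(y)\le D+(1+\kappa)\|y-a\|\le(1+\varepsilon)D.$$

Second, in the norm with unit ball $\Lambda-\Lambda$, the set $\Lambda$ contains a $\delta$-net of size at most $(1+2/\delta)^{m-1}$. Some net point has the form $\lambda=\lambda^*+\delta(\nu-\nu')$ with $\nu,\nu'\in\Lambda$. Both $\|\nabla F_\nu(a)\|$ and $\|\nabla F_{\nu'}(a)\|$ are at most $2\kappa s+\kappa D\le3\kappa^2D$. Hence

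$$\|y(\lambda)-a\|\le\|\nabla F_\lambda(a)\|\le6\delta\kappa^2D=3\varepsilon D/8.$$

The point $y$ computed for this weight as in Step 2 of Algorithm 3.1 satisfies $E(y)\le D+3\varepsilon D/8+2\eta\le(1+\varepsilon)D$.

By (4), minimizing $E$ over either collection of points gives a $\gamma$-estimate. □

#### (b) The Turing model

An instance of *Label Cover* consists of a bipartite multigraph with sides $U,U'$ and edge set $\mathcal E$, a finite alphabet $\Sigma$, and maps $\pi_e\colon\Sigma\to\Sigma$ for $e\in\mathcal E$. Labelings $\sigma\colon U\to\Sigma$ and $\sigma'\colon U'\to\Sigma$ satisfy the edge $e=(u,u')$ if $\pi_e(\sigma(u))=\sigma'(u')$.

By the PCP theorem [2] and parallel repetition [17], for every $\varepsilon>0$ there is an alphabet for which it is NP-hard to distinguish the following cases:

- some pair of labelings satisfies all edges;
- every pair of labelings satisfies at most a fraction $\varepsilon$ of the edges.

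The bilinear encoding of this problem used below follows the approach of [4] to quadratic programming.

**Theorem 4.2.** *For every fixed $\kappa>1$ and $1\le\gamma<\rho(\kappa)$, computing a $\gamma$-estimate for QP-representable objectives in $\mathcal F_\kappa$ is NP-hard. This holds even if the objectives differ only by linear functions.*

*Proof.* The function $\rho$ is continuous, and the classes $\mathcal F_\kappa$ increase with $\kappa$. After slightly decreasing $\kappa$, we may therefore assume that $q$ is rational. Choose a rational $\varepsilon\in(0,1/2]$ with $\gamma(1+\varepsilon)<\rho$.

Take a Label Cover instance for this $\varepsilon$. By repeating every edge $|\mathcal E|$ times, we may assume that $|\mathcal E|=N^2$ for an integer $N$. We index the coordinates of $\mathbf R^d$ by $\mathcal E\times\Sigma$.

For each edge $e=(u,u')$, let $z^\sigma$ have the entry $1/N$ at $(e,\pi_e(\sigma(u)))$, and let $v^{\sigma'}$ have the entry $1/N$ at $(e,\sigma'(u'))$. All other entries are zero. These are unit vectors, and $(v^{\sigma'})^\top z^\sigma$ is the fraction of satisfied edges. Set

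$$P:=\operatorname{conv}\big(\{0\}\cup\{z^\sigma\}_\sigma\big),\qquad V:=\operatorname{conv}\{v^{\sigma'}\}_{\sigma'}.$$

In the first case of Label Cover, $z^\sigma=v^{\sigma'}$ for some labelings, so $(P,V)$ is aligned. In the second case, $(P,V)$ is flat by bilinearity. By Lemma 4.1, a $\gamma$-estimate for (7) distinguishes the two cases.

It remains to give a representation of polynomial size. The vertices of a product of simplices indexed by $U$ correspond to the labelings $\sigma$. Hence $z\in P$ if and only if there are $\xi_0\in[0,1]$ and $\xi_{u,j}\ge0$ such that

$$\sum_{j\in\Sigma}\xi_{u,j}=\xi_0\quad(u\in U),\qquad z_{e,j'}=\frac1N\sum_{j:\,\pi_e(j)=j'}\xi_{u,j}\quad(e=(u,u'),\ j'\in\Sigma).$$

Moreover,

$$\max_{v\in V}v^\top z=\frac1N\sum_{u'\in U'}\max_{j'\in\Sigma}\sum_{e\ni u'}z_{e,j'}.$$

The last constraint in (6) can thus be written linearly with one auxiliary variable for each $u'$. Therefore $K$ is the projection of a rational polyhedron of polynomial size. Writing $\operatorname{dist}(y,K)^2$ as a minimum over this polyhedron gives a QP-representation of (7). □

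### 4.3 Constrained problems

The one-sided error bound $w\ge D^2/2$ of [19] allows a constraint set $S$. The next theorem shows that no tractable merit function has a two-sided bound with constants independent of $S$. The same conclusion applies to composite objectives, whose nonsmooth terms may be the indicator function of $S$.

**Theorem 4.3.** *Let $\gamma\ge1$ be arbitrary. Consider (1) with $m=n=d+1$, quadratic objectives with Hessian $I$, and a point $x\in S$.*

1. *If $S$ is accessed through $\Pi_S$, then computing a $\gamma$-estimate with probability $2/3$ requires at least $\frac13e^{d/8}$ projections.*
2. *If $S$ is given as the projection of a rational polyhedron, then computing a $\gamma$-estimate is NP-hard.*

*Proof.* Use the objects of Sect. 4.1 with $\varepsilon=1/2$ and $q=3\lceil\gamma\rceil$. Here $\kappa=q^2$ is only a parameter of the construction, and $\alpha=\theta/2\in[2/5,1/2)$. Set

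$$S:=K,\qquad F_i(y):=\tfrac12\|y-(0,b_i)\|^2,\qquad x:=(q\alpha,0)\in K.$$

By (2), $X^*=\Pi_K(\{0\}\times\operatorname{conv}\{b_1,\dots,b_{d+1}\})$.

If $(P,V)$ is flat, then $X^*\subseteq\{t=0\}$, so $D(x)\ge q\alpha>\gamma$. If it is aligned, then $p\in X^*$ by (9) and (10), so $D(x)\le\alpha+1/2<1$. A $\gamma$-estimate therefore distinguishes the two cases.

The proof of Theorem 4.1 compares the projections onto $K_0$ and $K_v$ themselves, so it gives the first statement. The reduction in Theorem 4.2 gives the second. □

## 5 Quadratic objectives

The hard instances of Theorem 4.2 are piecewise quadratic. We now return to $S=\mathbf R^n$ and consider

$$F_i(y)=\tfrac12y^\top A_iy-b_i^\top y,\qquad I\preceq A_i\preceq\kappa I,\tag{12}$$

with rational data. We write $A_\lambda:=\sum_i\lambda_iA_i$.

### 5.1 An approximation scheme

The method decreases the unknown function $F_{\lambda^*}$. At a point $y$ far from $X^*$, a steepest descent step does so. At a point $y$ too far from $x$, a step along $-A_{\lambda^*}^{-1}(y-x)$ does so. We can approximate the latter direction from a short list by Maurey's sampling argument [16].

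Let $\Delta_N:=\{\nu\in\Delta\mid N\nu\text{ is integral}\}$. This set has at most $m^N$ elements.

**Lemma 5.1.** *For all $\lambda\in\Delta$ and $u\in\mathbf R^n$, there is $\nu\in\Delta_N$ such that*

$$\|A_\lambda A_\nu^{-1}u-u\|\le\kappa^2\|u\|/\sqrt N.$$

*Proof.* Let $\bar z:=A_\lambda^{-1}u$. Draw $N$ independent indices with distribution $\lambda$, and let $\nu$ be their empirical distribution. Then $A_\nu\bar z$ is an average of $N$ independent vectors with mean $u$ and norm at most $\kappa\|u\|$. Its mean squared distance from $u$ is at most $\kappa^2\|u\|^2/N$, so some outcome satisfies $\|A_\nu\bar z-u\|\le\kappa\|u\|/\sqrt N$. The claim follows from

$$A_\lambda A_\nu^{-1}u-u=A_\lambda A_\nu^{-1}(u-A_\nu\bar z)$$

and $\|A_\lambda A_\nu^{-1}\|\le\kappa$. □

**Algorithm 5.1** (Descent with enumerated directions)**.**

*Step 1: Given $\varepsilon\in(0,1]$, set $N:=\lceil144\kappa^4/\varepsilon^2\rceil$, $T:=\lfloor36\kappa^2/\varepsilon^2\rfloor+1$ and $Y_0:=\{x\}$.*

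*Step 2: For $k=0,\dots,T-1$, let $Y_{k+1}$ consist of all the points*

$$y-\frac1\kappa g(y)\quad\text{and}\quad y-\frac\varepsilon{6\kappa}A_\nu^{-1}(y-x)\qquad(y\in Y_k,\ \nu\in\Delta_N).$$

*Step 3: Choose $y\in Y_0\cup\dots\cup Y_T$ minimizing $E(y)$. Find $\lambda\in\Delta$ with $g(y)=\nabla F_\lambda(y)$, and return $y(\lambda)$.*

**Theorem 5.1.** *For the objectives (12), Algorithm 5.1 generates $m^{O(\kappa^6/\varepsilon^4)}$ points and returns a Pareto optimal point within distance $(1+\varepsilon)D(x)$ of $x$. For fixed rational $\kappa$ and $\varepsilon$, it runs in polynomial time.*

*Proof.* The number of points follows from $|Y_{k+1}|\le(m^N+1)|Y_k|$. Each point is obtained from the input through at most $T$ convex quadratic programs or linear systems. This takes polynomial time when $T$ is fixed.

Lemma 2.1 gives $\|y(\lambda)-x\|\le E(y)$ in Step 3. It therefore suffices to show that some generated point satisfies $E(y)\le(1+\varepsilon)D$. If $D=0$, then $x$ is such a point.

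Suppose that $D>0$ and that $E(y)>(1+\varepsilon)D$ for every generated point. Let $f:=F_{\lambda^*}$ and $a:=y(\lambda^*)$. We claim that, for each $y\in Y_k$ with $k<T$, there is $y^+\in Y_{k+1}$ with

$$f(y^+)\le f(y)-\frac{\varepsilon^2D^2}{72\kappa}.\tag{13}$$

First, assume that $s(y)\ge\varepsilon D/2$. The least-norm property of $g(y)$ gives $\nabla f(y)^\top g(y)\ge s(y)^2$. By the descent lemma, the step to $y-g(y)/\kappa$ decreases $f$ by at least $s(y)^2/(2\kappa)$. This proves (13) in this case.

Otherwise, $R:=\|y-x\|>(1+\varepsilon/2)D$. Then $R-D\ge\varepsilon R/3$ and $\|y-a\|\le2R$. By Lemma 5.1, there is $\nu\in\Delta_N$ for which $z:=A_\nu^{-1}(y-x)$ satisfies $\|A_{\lambda^*}z-(y-x)\|\le\varepsilon R/12$. Hence

$$\begin{aligned}\nabla f(y)^\top z=(y-a)^\top A_{\lambda^*}z&\ge(y-a)^\top(y-x)-\frac\varepsilon6R^2\\&\ge R(R-D)-\frac\varepsilon6R^2\ \ge\ \frac\varepsilon6R^2.\end{aligned}$$

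Since $\|z\|\le R$, the descent lemma gives

$$f\Big(y-\frac\varepsilon{6\kappa}z\Big)\le f(y)-\frac{\varepsilon^2R^2}{36\kappa}+\frac{\varepsilon^2R^2}{72\kappa},$$

and (13) follows again.

Applying (13) $T$ times from $x$ decreases $f$ by more than $\kappa D^2/2$. This contradicts $f(x)-f(a)\le\kappa D^2/2$. □

### 5.2 Limits of the approximation scheme

Unless P = NP, the running time in Theorem 5.1 cannot be made polynomial in $1/\varepsilon$ or in $\kappa$.

**Theorem 5.2.** *For the objectives (12), the following statements hold.*

1. *For every fixed $\kappa>1$, computing a $(1+m^{-7})$-estimate is NP-hard.*
2. *For every fixed $\varepsilon\in(0,1/2)$, computing a $\kappa^{1/2-\varepsilon}$-estimate is NP-hard when $\kappa$ is part of the input, even if $\kappa$ is polynomially bounded in $m$.*

*Proof.* We reduce from the problem of deciding whether a graph on $m$ vertices has a clique of size $k$, where $2\le k\le m$. Let $M$ be its adjacency matrix minus $(1-\frac1{k-1})\mathbf 1\mathbf 1^\top$. The entries of $M$ lie in $[-1,1]$, and its diagonal is nonpositive. If $\omega$ is the clique number, the Motzkin–Straus theorem [13] gives

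$$\max_{\lambda\in\Delta}\lambda^\top M\lambda=\frac1{k-1}-\frac1\omega.$$

This maximum is nonpositive if $\omega<k$, and at least $m^{-2}$ otherwise.

For rational $\beta\in(0,1/2]$ and $\sigma\ge1$, define on $\mathbf R\times\mathbf R^m$

$$F_i(t,z):=\frac1{1-\beta}\left(\frac12t^2+\frac{\sigma^2}2\|z\|^2-\beta\sigma tz_i-\sigma(Mz)_i\right).$$

The eigenvalues of the Hessians lie between $1$ and $\sigma^2(1+\beta)/(1-\beta)$. The minimizer of $F_\lambda$ satisfies

$$\sigma z=\beta t\lambda+M\lambda,\qquad t=\frac{\beta\,\lambda^\top M\lambda}{1-\beta^2\|\lambda\|^2}.$$

Set $t_0:=\beta/m^2$, $Z:=m/\sigma$ and $x:=(t_0+Z^2/t_0,\,0)$.

If $\omega<k$, every Pareto point has $t\le0$, so $D^2\ge(t_0^2+Z^2)^2/t_0^2$.

If $\omega\ge k$, then $t\ge t_0$ for some weight, while $t\le0$ at the vertices of $\Delta$. By continuity, some Pareto point has $t=t_0$. It satisfies $\|z\|\le(\beta t_0+\sqrt m)/\sigma\le Z$, so $D^2\le Z^2(t_0^2+Z^2)/t_0^2$.

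A $\gamma$-estimate therefore decides the clique problem whenever

$$\gamma^2<1+\frac{t_0^2}{Z^2}=1+\frac{\beta^2\sigma^2}{m^6}.\tag{14}$$

For the first statement, take $\sigma=1$ and fix $\beta$ with $(1+\beta)/(1-\beta)\le\kappa$. Then $\gamma=1+m^{-7}$ satisfies (14) for all large $m$.

For the second, take $\beta=1/2$, $\sigma=m^j$ and $\kappa=3\sigma^2$, where $j$ is a fixed integer with $2j\varepsilon\ge5$. Then $\kappa^{1/2-\varepsilon}\le\sqrt3\,\sigma/m^5\le\sigma/(2m^3)$, so (14) holds. □

## 6 Conclusion

We determined how accurately the distance to the Pareto set can be estimated for smooth strongly convex objectives. The threshold is $(\kappa+1)/(2\sqrt\kappa)$ in the oracle model and, unless P = NP, in the Turing model. It is also the threshold for finding an approximately nearest Pareto point. With convex constraints no finite factor is tractable, whereas unconstrained quadratic problems with a fixed condition number admit every fixed factor above one.

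Our results do not classify the single factor $\gamma=\rho(\kappa)$: the merit function $r$ attains it, but our algorithms only approach it. It would also be useful to reduce the exponent in Theorem 5.1, which is too large for practical computation.
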